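# The Price of Forward-Backward Consistency in Convolutional Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned mirror descent (LMD) represents a mirror map and its inverse by two neural networks, which are convolutional in imaging, and penalizes their failure to invert each other. We ask whether this inconsistency can be trained away without losing the speed-up. For denoising with networks of stride one, it cannot. Whatever its depth, width, activations and receptive field, an exactly consistent pair is conditioned no better than gradient descent. For every stride and every translation-invariant quadratic class of finite range, we determine the optimal condition number and the optimal $N$-step rate over all consistent nonlinear pairs. In quadratic denoising, stride two reduces the condition number from $\kappa$ to about $(\kappa/4)^{1/4}$. We also determine, up to absolute constants, the receptive field needed for a given speed-up and a given inconsistency, for both quadratic and total variation denoising. The main tool is a linearization of convolutional networks, based on Ramsey's theorem, that needs derivatives only almost everywhere.

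## 1. Introduction

Variational image reconstruction requires solving the same convex problem for many different data $y$. For denoising, these problems have the form

$$\min_x\; f_y(x)=E(x)-\langle y,x\rangle,\tag{1.1}$$

where the energy $E$ is the sum of $\frac12\|x\|^2$ and a regularizer. Mirror descent [3] can exploit the common structure of such a class through the choice of its potential.

Tan, Mukherjee, Tang and Schönlieb proposed to learn this potential [17]. Their LMD iteration is

$$x_{k+1}=G\big(F(x_k)-t_k\nabla f(x_k)\big).\tag{1.2}$$

The forward map $F$ is the gradient of an input-convex neural network (ICNN) [1]. The backward map $G$ is the gradient of a second network, trained with a penalty on $G\circ F-I$. For images, both networks are convolutional. The experiments in [17] show fast early progress, error floors caused by the inconsistency, and a worsening of the objective as the penalty is increased. A later paper limits the effect of a bounded inconsistency by using momentum [18].

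These works leave open whether the conflict between speed and consistency comes from imperfect training or from the architecture. Known lower bounds for ICNNs concern the size or depth of a single network [2, 7]. They do not address this question, since the ideal potential for (1.1) is $E$ itself, which has one hidden layer. We study a different constraint: a map and its inverse must both be local and translation-equivariant.

For linear maps, this constraint is familiar from filter banks. A finite filter has a finite inverse exactly when the determinant of its symbol is a monomial [19], and such filters can be built from lifting steps [4]. Strang studied general banded matrices with banded inverses [16]. A positive definite banded matrix with condition number $\kappa$ also has an $\varepsilon$-approximate inverse whose bandwidth is $O(\sqrt\kappa\log(1/\varepsilon))$ times larger [5], and finite filters have been used to precondition denoising [10]. These results do not cover nonlinear networks, which can use the image itself to break translation symmetry. To handle them, we adapt the Ramsey argument of Naor and Stockmeyer for local distributed algorithms [11].

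### 1.1. Contributions

We prove lower bounds that hold for all convolutional networks, together with matching constructions.

1. On quadratic classes, every nonlinear pair is matched by a pair of quadratic potentials with the same receptive field, no larger inconsistency, and no larger relative condition number (Theorem 3.3).
2. Consistent pairs of stride $s$ have relative condition number at least an explicit number $K_s$, and no step-sizes beat the Chebyshev rate for $K_s$ (Theorem 3.4). Both bounds are exact on quadratic classes (Theorem 4.1). Improving on $K_s$ forces a positive floor on the consistency loss, independent of width and depth (Corollary 3.6).
3. For quadratic denoising at stride one, we find the sharp relation between receptive field, speed-up and inconsistency (Theorem 3.7).
4. For the total variation (TV) class of [17], the least inconsistency at radius $r$ and relative condition number $K$ is of order $\lambda/(Kr)$ (Theorem 5.1).

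Section 2 fixes the setting, and Section 3 contains the main results. Section 4 studies pairs with exact inverses, and Section 5 treats TV denoising.

## 2. Background

An image with $c$ channels is an element $x\in(\mathbb R^c)^{\mathbb Z^2}$. Let $\mathcal X_n$ be the space of $n$-periodic images, with the Euclidean norm taken over one period. We write $\|x\|_\infty=\sup_i|x_i|$ and $B_r=\{-r,\dots,r\}^2$.

**Definition 2.1 (Convolutional Map).** A map $F$ on images is *convolutional of radius $r$* if $F(x)_i=\varphi\big((x_{i+j})_{j\in B_r}\big)$ for a continuous *local rule* $\varphi$. A *convolutional potential* $M$ consists of a differentiable function on each $\mathcal X_n$, such that all the gradients are restrictions of one convolutional map.

Any stack of convolutions and differentiable pointwise activations, followed by a sum over pixels, is such a potential. To include strided networks, we say that a map has *stride $s$* if it is convolutional when each $s\times s$ block is regarded as one pixel with $m=cs^2$ channels. Radii and periods are then counted in blocks.

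**Definition 2.2 (Convolutional Pair).** A *pair* is $(F,G)=(\nabla M,\nabla W)$, where $M$ and $W$ are convolutional potentials and $M$ is strongly convex on each $\mathcal X_n$. Its radius is the larger of the two radii. It is *consistent* if $G\circ F=I$. Its *inconsistency* is the supremum over $n$ of the Lipschitz constant of $G\circ F-I$ on $\mathcal X_n$.

Until Section 5, $E$ is a convolutional potential of stride one. We assume that $\nabla E$ has a $C^1$ local rule, and that $\alpha I\preceq\nabla^2E\preceq\alpha' I$ for constants $\alpha,\alpha'>0$. The function class consists of all $f_y$ in (1.1), for all $n$ and all $y\in\mathcal X_n$.

*Remark 2.3.* Every image $x$ minimizes some $f_y$, and (1.2) sends this minimizer to $G(F(x))$. A pair is therefore consistent exactly when all minimizers are fixed points of LMD.

**Definition 2.4 (Measures of Speed).** The *relative condition number* $K(M)$ is the least ratio $L/\mu$, with $L,\mu>0$, such that $E-\mu M$ and $LM-E$ are convex on every $\mathcal X_n$. It is infinite if there are no such constants. Given step-sizes $t_0,\dots,t_{N-1}>0$, the *$N$-step rate* $q_N$ is the least constant such that (1.2) satisfies

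$$f(x_N)-\min f\le q_N\,\big(f(x_0)-\min f\big)$$

for every $f$ in the class and every $x_0$.

Exact mirror descent with step-size $1/L$ converges at the linear rate $1-1/K(M)$ [9]. The same ratio governs the relative smoothness bound for LMD in [17]. Replacing $(F,G)$ by $(\mu F,G(\cdot/\mu))$ does not change $G\circ F$, so we normalize $\mu=1$ when bounding $K(M)$.

A linear convolution $(Px)_i=\sum_jP_jx_{i+j}$ has the symbol $P(\omega)=\sum_jP_je^{\mathrm i\langle\omega,j\rangle}$. Inequalities between convolutions on $\ell^2$ are equivalent to the same inequalities between their symbols at every $\omega$. Put $A=\nabla^2E(0)$ and define

$$D_s(\omega)=\prod_{k\in\{0,\dots,s-1\}^2}\det A\Big(\omega+\frac{2\pi k}s\Big),\qquad K_s=\Big(\frac{\max D_s}{\min D_s}\Big)^{1/(cs^2)}.\tag{2.1}$$

After grouping pixels into blocks, $A$ has an $m\times m$ symbol, whose determinant at $s\omega$ is $D_s(\omega)$. Indeed, the complex images with $x_{i+sj}=e^{\mathrm i\langle s\omega,j\rangle}x_i$ are spanned by the plane waves with frequencies $\omega+2\pi k/s$.

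Our main example is the denoising energy

$$E(x)=\tfrac12\|x\|^2+\lambda\sum_i\big[\phi(x_{i+e_1}-x_i)+\phi(x_{i+e_2}-x_i)\big],\tag{2.2}$$

summed over channels, where $\phi\in C^2$ and $0\le\phi''\le\phi''(0)=1$. This includes quadratic regularization, $\phi(u)=u^2/2$, and smoothed TV, $\phi(u)=\delta\sqrt{\delta^2+u^2}$. The Euclidean potential, which gives gradient descent, has relative condition number $\kappa=1+8\lambda$. We have $A(\omega)=a(\omega)I$, where

$$a=1+(\kappa-1)\xi,\qquad \xi=\tfrac12\big(\sin^2\tfrac{\omega_1}2+\sin^2\tfrac{\omega_2}2\big)\in[0,1].$$

It follows that

$$K_1=\kappa,\qquad K_2=\Big(\frac{(\kappa+1)^2}{4\kappa}\Big)^{1/4}.\tag{2.3}$$

For the second formula, $D_2^{1/c}$ is the product of the four numbers $\frac{\kappa+1}2\pm u\pm v$, where $u=2\lambda\cos\omega_1$ and $v=2\lambda\cos\omega_2$. Its logarithm is concave and even in each of $u,v$. It is therefore largest at $u=v=0$ and smallest at $u=v=2\lambda$.

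We will use three classical facts from approximation theory [6]. Write $\tau_N(K)=T_N\big(\frac{K+1}{K-1}\big)^{-2}$, where $T_N$ is the Chebyshev polynomial, and $\tau_N(1)=0$.

- **Chebyshev.** Let $z>0$. A real polynomial $R$ of degree at most $N$ with $R(0)=1$ satisfies $\max_{[z,Kz]}R^2\ge\tau_N(K)$. Equality holds for a polynomial with $N$ roots in $[z,Kz]$.
- **Bernstein.** A trigonometric polynomial $g$ of degree $d$ satisfies $\|g'\|_\infty\le d\|g\|_\infty$, and $|g(z)|\le e^{d|\operatorname{Im}z|}\|g\|_\infty$ for $z\in\mathbb C$.
- **Favard and de la Vallée Poussin.** For an integer $b\ge0$, let $V_b$ be the average of the Fourier partial sums of orders $b,\dots,2b$. For smooth $2\pi$-periodic $g$ and every integer $k\ge0$,

$$\|V_bg\|_\infty\le3\|g\|_\infty,\qquad\|g-V_bg\|_\infty\le2\pi(b+1)^{-k}\|g^{(k)}\|_\infty.\tag{2.4}$$

## 3. Main Results

We first reduce nonlinear pairs to linear filters, and then treat exact and approximate consistency. At stride $s$ we work with blocks throughout, so that all maps have stride one and $m$ channels. Where these derivatives exist, write

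$$H(x)=DF(x),\qquad J(x)=DG(F(x)),\qquad A_x=\nabla^2E(x).$$

At a constant image, $H$ and $J$ would be convolutions. However, constant images form a null set, on which a network may have kinks. Averaging the Jacobians over other images does not preserve the relation $JH\approx I$. We therefore look for generic images that the network treats as if they were constant.

**Lemma 3.1 (Homogeneous Images).** *Let $h$ be a bounded function from $(\mathbb R^m)^{B_\rho}$ to a finite-dimensional space, and let $\mathcal Z_n\subset\mathcal X_n$ be null sets. There are a vector $\bar h$ and, along a sequence $n\to\infty$, images $x^{(n)}\in\mathcal X_n\setminus\mathcal Z_n$ such that $\|x^{(n)}\|_\infty\to0$ and*

$$h\big((x^{(n)}_{i+j})_{j\in B_\rho}\big)\to\bar h\quad\text{for every }i\in\mathbb Z^2.$$

*Proof.* Fix $n=2k+1$ with $k\ge\rho$, and use $B_k$ as a period. Draw $a_1,a_2,\dots$ independently and uniformly from the ball of radius $1/n$ in $\mathbb R^m$. There are countably many ways to fill $B_k$ with distinct terms of this sequence. Almost surely none of them lies in $\mathcal Z_n$, and we fix such an outcome.

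Partition the range of $h$ into finitely many cells of diameter at most $1/n$. Given a set of $|B_\rho|$ indices, write the corresponding terms into $B_\rho$, matching the order of the indices with the lexicographic order of the pixels. Color the set by the cell that contains the resulting value of $h$. By Ramsey's theorem [14], there is an infinite set of indices whose subsets of size $|B_\rho|$ all have the same color.

Fill $B_k$ in the same way with $n^2$ of these terms, and call the result $x^{(n)}$. Lexicographic order is translation-invariant. Hence the values of $h$ on all windows $i+B_\rho$ with $i\in B_{k-\rho}$ lie in one cell. It remains to pass to a subsequence along which the value at $i=0$ converges. ∎

**Lemma 3.2 (Linearization).** *Let $(F,G)$ have radius $r$. Suppose that $H(x)$ and $J(x)$ exist outside null sets $\mathcal Z_n\subset\mathcal X_n$, with norms bounded independently of $x$ and $n$. Then there are symmetric convolutions $P,Q$ of radius $r$, and images $x^{(n)}\notin\mathcal Z_n$ along a sequence $n\to\infty$, such that entrywise*

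$$H(x^{(n)})\to P,\qquad J(x^{(n)})\to Q,\qquad A_{x^{(n)}}\to A.$$

*Every non-strict inequality between quadratic forms that is polynomial in $H,J,A_x$ and holds outside the sets $\mathcal Z_n$ also holds for $P,Q,A$ on $\ell^2$.*

*Proof.* For $n>4r$, row $i$ of $H(x)$ and row $i$ of $J(x)$ consist of partial derivatives of the two local rules. These depend only on the window of $x$ on $i+B_{2r}$. Let $h$ list these derivatives, with $h=0$ if one of them does not exist or exceeds the assumed bound.

By Lemma 3.1, all rows converge to translates of one row, which defines $P$ and $Q$. They are symmetric because Jacobians of gradients are symmetric. Also $A_{x^{(n)}}\to A$, since $\|x^{(n)}\|_\infty\to0$.

All these matrices have bounded radius. An inequality tested on a fixed finitely supported vector thus involves a fixed finite set of entries, and passes to the limit. Such vectors are dense in $\ell^2$. ∎

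**Theorem 3.3 (Reduction to Linear Filters).** *Let $(F,G)$ be a pair of radius $r$ and stride $s$, with $K(M)\le K<\infty$ and inconsistency at most $\varepsilon<\infty$. There are symmetric convolutions $P,Q$ of radius $r$ and stride $s$ such that*

$$P\preceq A\preceq KP,\qquad\|QP-I\|\le\varepsilon.\tag{3.1}$$

*In particular, if $E$ is quadratic, then the potentials $\frac12\langle x,Px\rangle$ and $\frac12\langle y,Qy\rangle$ satisfy the same two bounds as the given pair.*

*Proof.* Since $E-M$ and $KM-E$ are convex, $F$ is a bi-Lipschitz bijection of $\mathcal X_n$, with constants independent of $n$. Hence $G=(G\circ F)\circ F^{-1}$ is uniformly Lipschitz as well. Bi-Lipschitz maps preserve null sets, so Rademacher's theorem shows that $H(x)$ and $J(x)$ exist almost everywhere. At such points, $H\preceq A_x\preceq KH$ and $\|JH-I\|\le\varepsilon$. Lemma 3.2 gives (3.1). ∎

### 3.1. Exact Consistency

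The next theorem limits the speed of every consistent pair. Its bounds do not depend on the radius.

**Theorem 3.4 (Speed Limit for Consistent Pairs).** *Every consistent pair of stride $s$ satisfies $K(M)\ge K_s$. Moreover, $q_N\ge\tau_N(K_s)$ for every $N\ge1$ and all step-sizes, whether or not $K(M)$ is finite.*

*Proof.* We begin with linear filters. Suppose that $P\succ0$ and $Q$ are convolutions of finite radius with $QP=I$. Then $\det P(\omega)$ is a unit in the ring of Laurent polynomials in $e^{\mathrm i\omega_1},e^{\mathrm i\omega_2}$, and is therefore a monomial. Being positive, it is constant.

Let $z_1(\omega)\le\dots\le z_m(\omega)$ be the eigenvalues of $Q(\omega)A(\omega)$, where $A(\omega)$ now denotes the block symbol. They are positive and continuous, and their product is proportional to $\det A(\omega)$. Let $\omega_+$ and $\omega_-$ maximize and minimize this determinant. By (2.1),

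$$\prod_{j=1}^m\frac{z_j(\omega_+)}{z_j(\omega_-)}=K_s^m,$$

so one factor is at least $K_s$. By continuity of that eigenvalue,

$$\bigcup_\omega\operatorname{spec}\big(Q(\omega)A(\omega)\big)\supseteq[z,K_sz]\quad\text{for some }z>0.\tag{3.2}$$

If $K(M)<\infty$, Theorem 3.3 with $\varepsilon=0$ gives such $P,Q$ with all eigenvalues in $[1,K(M)]$. This proves the first claim.

For the second claim we may assume $q_N<1$. By Alexandrov's theorem [15, Thms. 13.2 and 13.51], $F$ is differentiable at almost every $x\in\mathcal X_n$. By strong convexity, $H(x)\succ0$ and $G=F^{-1}$ is Lipschitz. Hence $J(x)$ exists and equals $H(x)^{-1}$.

Fix such an $x$ and take $y=\nabla E(x)$. Then $x$ minimizes $f_y$ and is fixed by each step of (1.2). The derivative of step $k$ at $x$ is $I-t_kJA_x$. Put $R(z)=\prod_{k<N}(1-t_kz)$. Starting from $x_0=x+\delta v$ and letting $\delta\to0$ in the definition of $q_N$, we obtain

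$$\big\langle R(JA_x)v,\;A_xR(JA_x)v\big\rangle\le q_N\langle v,A_xv\rangle\quad\text{for all }v.\tag{3.3}$$

The eigenvalues of $JA_x$ are positive, so they lie in $\Sigma=\{z\ge0:R(z)^2\le q_N\}$. Since $R$ is nonconstant and $R(0)=1$, the set $\Sigma$ lies in an interval $[z_-,z_+]\subset(0,\infty)$. Thus

$$z_-H\preceq A_x\preceq z_+H,$$

which bounds $H$ and $J$ independently of $x$ and $n$.

Lemma 3.2 now gives $P\succ0$ and $Q$ with $QP=I$, such that (3.3) holds for $Q$ and $A$. All eigenvalues of $Q(\omega)A(\omega)$ therefore lie in $\Sigma$. By (3.2), $R^2\le q_N$ on an interval $[z,K_sz]$, and Chebyshev's bound finishes the proof. ∎

By (2.3), the Euclidean potential thus has the best relative condition number for (2.2) among all consistent pairs of stride one. For quadratic $\phi$, gradient descent with Chebyshev step-sizes also has the best $N$-step rate. In contrast, exact mirror descent with $M=E$ and $t_0=1$ solves every problem in the class in one step.

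*Remark 3.5.* Leaky-ReLU potentials need not be differentiable. The bound on $q_N$ still holds if $F$ is any selection of subgradients given by a local rule, and consistency is read as $G=\nabla M^*$, where $M^*$ is the convex conjugate. Indeed, Alexandrov's theorem applies to the whole subdifferential, and Lemma 3.2 does not use continuity of $F$.

The consistency penalty in [17] is an expected norm of $G(F(x))-x$. It cannot be driven to zero while the condition number stays below $K_s$ by a fixed margin.

**Corollary 3.6 (Floor for the Consistency Loss).** *Fix $r$, $s$ and $K<K_s$. Let $x$ be a random image whose restriction to $B_{2r}$ has a positive continuous density, such as any random image plus independent Gaussian white noise. There is $\eta>0$ such that every pair of radius $r$ and stride $s$ with $K(M)\le K$ satisfies*

$$\mathbb E\,\big|\big(G(F(x))-x\big)_0\big|\ge\eta.$$

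*Proof.* Suppose that the expectation tends to zero along pairs $(F_k,G_k)$. By shifting the dual variable, we may assume $F_k(0)=0$. The maps $F_k$ are uniformly bi-Lipschitz, so a subsequence of their local rules converges locally uniformly. The limit is the rule of a gradient $F=\nabla M$ with $K(M)\le K$, and $F_k^{-1}\to F^{-1}$ locally uniformly on each $\mathcal X_n$.

Fix $n>4r$. The function $(G_k(F_k(x))-x)_0$ depends only on $x|_{B_{2r}}$, and so tends to zero in $L^1_{\rm loc}(\mathcal X_n)$. Substituting $y=F_k(x)$ shows that $G_k(y)_0\to F^{-1}(y)_0$ in $L^1_{\rm loc}$. Hence the continuous function $F^{-1}(y)_0$ depends only on $y|_{B_r}$.

The resulting rule is independent of $n$, because $\mathcal X_n$ and $\mathcal X_{n'}$ both lie in $\mathcal X_{nn'}$. Thus $(\nabla M,\nabla M^*)$ is a consistent pair with $K(M)<K_s$, contradicting Theorem 3.4. ∎

### 3.2. Approximate Consistency

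We now quantify the trade-off for the denoising energy (2.2) at stride one. We write $\Gamma=\kappa/K$ for the factor gained over gradient descent. The letter $C$ denotes absolute constants, which may change from line to line.

**Theorem 3.7 (Sharp Trade-Off).** *There is an absolute constant $K_0\ge e$ with the following property. Let $K\ge K_0$, $\Gamma=\kappa/K\ge e$ and $\ell=\log(1/\varepsilon)\ge1$, and set*

$$\beta=\min\{\log K,\ \Gamma,\ \ell\},\qquad r_*=\sqrt{\frac\Gamma\beta}\;\frac{\ell}{\log(e+\ell/\beta)}.$$

*(i) Every pair of stride one with $K(M)\le K$ and inconsistency at most $\varepsilon$ has radius at least $r_*/C$.*

*(ii) If $\phi$ is quadratic, there is such a pair of radius at most $Cr_*$, with both potentials convex and quadratic.*

*Proof of (i).* Take $P,Q$ as in (3.1) and restrict all symbols to the line $\omega=(t,t)$. Then $P(t)$ and $Q(t)$ have degree at most $2r$, and $a(t)=1+(\kappa-1)\sin^2(t/2)$. The function $u=\frac1c\log\det P$ satisfies

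$$\log a-\log K\le u\le\log a.\tag{3.4}$$

We will show that the speed-up makes $u''$ large, while consistency makes it small.

Choose $t\in(0,\pi]$ with $\sin^2(t/2)=e/\Gamma$, so that $t^2\le\pi^2e/\Gamma$. By (3.4), $u(0)\le0$ and $u(\pm t)\ge1$. Hence $2\le u(t)+u(-t)-2u(0)\le t^2\|u''\|_\infty$, which gives

$$\|u''\|_\infty\ge\Gamma/14.\tag{3.5}$$

In particular, $r\ge1$.

Put $w=\ell/(4r)$. Bernstein's growth bound, applied to each $\langle(QP-I)v,v'\rangle$, gives

$$\|Q(z)P(z)-I\|\le\varepsilon e^{4r|\operatorname{Im}z|}.$$

Thus $g=\det(QP)$ has no zeros with $|\operatorname{Im}z|<w$. For real $t$ we have $|g(t)|\ge2^{-c}$, while $|g|\le(2e^{8r\rho})^c$ on the circle of radius $2\rho$ about $t$. Let $\nu(\rho)$ count the zeros $z_j$ of $\det P$ within distance $\rho$ of $t$, with multiplicity. These are also zeros of $g$, so Jensen's formula gives

$$\nu(\rho)\le\frac{c\,(8r\rho+2\log2)}{\log2}\le20\,c\,r\rho\qquad(\rho\ge w),$$

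where we used $rw\ge1/4$. Also $\nu(\rho)=0$ for $\rho<w$.

The function $\det P$ is entire of order at most one. Differentiating the logarithm of its Hadamard factorization $k\ge2$ times yields

$$|u^{(k)}(t)|\le\frac{(k-1)!}c\sum_j|z_j-t|^{-k}=\frac{k!}c\int_w^\infty\frac{\nu(\rho)}{\rho^{k+1}}\,d\rho\le10\,(k-1)!\,\ell\,w^{-k}.$$

Apply (2.4) to $u''$ with $k=\lfloor w(b+1)/e\rfloor$. Since $(k+1)!\le2k^k$, with $0^0=1$, we obtain for every $b\ge0$ that

$$\|u''-V_bu''\|_\infty\le C\,\ell\,w^{-2}e^{-w(b+1)/e}.\tag{3.6}$$

We next bound $V_bu''$. The function $a$ is a multiple of $|1-\varrho e^{\mathrm it}|^2$ for some $\varrho\in(0,1)$. For $k\ne0$, the $k$th Fourier coefficient of $\log a$ therefore has modulus at most $1/|k|$. This gives

$$\|V_b(\log a)''\|_\infty\le\sum_{|k|\le2b}|k|\le6b^2.$$

By (3.4) and Bernstein's inequality, $\|V_b(u-\log a)''\|_\infty\le(2b)^2\cdot3\log K$. Together,

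$$\|V_bu''\|_\infty\le18\,b^2\log K.$$

Choose $b=\lfloor\frac1{23}\sqrt{\Gamma/\log K}\rfloor$, which makes the last bound at most $\Gamma/28$. With $\zeta=w\sqrt{\Gamma/\beta}$, inequalities (3.5) and (3.6) give

$$\zeta^2e^{w(b+1)/e}\le C\ell/\beta.$$

If $\beta=\ell$, then $\zeta\le C$. Otherwise $\beta$ equals $\log K$ or $\Gamma$, and in both cases $w(b+1)\ge\zeta/23$. Therefore $\zeta\le C\log(e+\ell/\beta)$ in all cases. Since $r=\frac{\ell}{4\zeta}\sqrt{\Gamma/\beta}$, this proves (i). ∎

*Proof of (ii).* We construct scalar symbols that are polynomials in $\xi$. A polynomial of degree $d$ gives a convolution of radius $d$. Write $\xi=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and for $j\ge1$ set

$$h_j=1-\prod_{i=0}^{j-1}\cos^2(2^i\vartheta)=1-\frac{\sin^2(2^j\vartheta)}{4^j\xi}.$$

This is a polynomial in $\xi$ of degree less than $2^j$. It satisfies

$$\tfrac1{10}\min\{1,4^j\xi\}\le h_j\le\min\{1,4^j\xi\},\qquad1-h_j\le(4^j\xi)^{-1}.\tag{3.7}$$

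The upper bound follows from $h_j\le\sum_{i<j}\sin^2(2^i\vartheta)\le\sum_{i<j}4^i\xi$. For the lower bound, note that $h_j\ge\sin^2(2^i\vartheta)$ for each $i<j$. If $2^{j-1}\vartheta\le\pi/2$, then $i=j-1$ gives $h_j\ge4^j\xi/\pi^2$. Otherwise some $2^i\vartheta$ lies in $(\pi/4,\pi/2]$, and $h_j\ge1/2$.

Put $\gamma=\beta/2$. Let $S\ge1$ be the least integer with $\gamma4^S\ge C_1\Gamma$, where $C_1\ge1$ is an absolute constant chosen below. Since $\gamma<\Gamma$, we also have $\gamma4^S\le4C_1\Gamma$. Define

$$U=(\log4)\sum_{j=1}^Sh_j+\gamma h_S=\sum_{j=1}^S\gamma_jh_j,\qquad0<\gamma_j\le2\beta.$$

By (3.7), $\sum_jh_j$ differs by at most $8/3$ from the number of $j\in\{1,\dots,S\}$ with $4^j\xi\ge1$. Hence $e^U$ is within an absolute factor of $(1+4^S\xi)e^{\gamma h_S}$. Using $1+\gamma h_S\le e^{\gamma h_S}\le1+(e^\gamma-1)h_S$ and (3.7), we find an absolute constant $C_0\ge1$ with

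$$C_0^{-1}(1+\gamma4^S\xi)\le e^U\le C_0(1+e^\gamma4^S\xi).$$

Take $C_1=8C_0^2$ and $K_0=64C_1^2$. Since $e^\gamma\le\sqrt K$ and $\gamma\ge1/2$, we have $e^\gamma4^S\le8C_1\kappa/\sqrt K\le\kappa$. Also $1+\gamma4^S\xi\ge(C_1/K)\,a$. Therefore

$$\frac{8C_0}K\,a\le e^U\le2C_0\,a.\tag{3.8}$$

It remains to replace $e^{\pm U}$ by polynomials. Let $\exp_d$ be the Taylor polynomial of the exponential of degree $d$. For $|z|\le2\beta$ real,

$$|e^{-z}\exp_d(z)-1|\le e^{2\beta}\Big(\frac{2e\beta}{d+1}\Big)^{d+1}.$$

Set $\Lambda=\ell/\log(e+\ell/\beta)$, which is at least $\beta/2$, and let $d_j=\lceil C_2\Lambda\rceil+S-j$. For a large absolute constant $C_2$, the base $2e\beta/(d_j+1)$ is at most $\frac12(e+\ell/\beta)^{-1/2}$. The error at degree $d_j$ is then at most

$$e^{2\ell-C_2\ell/2}\,2^{j-S}\le2^{j-S}\varepsilon/16.$$

Define

$$p=\prod_{j=1}^S\exp_{d_j}(\gamma_jh_j),\qquad q=\prod_{j=1}^S\exp_{d_j}(-\gamma_jh_j).$$

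The relative errors of the $2S$ factors sum to at most $\varepsilon/4$. Thus $p,q>0$, $|pq-1|\le\varepsilon$, and $\frac12\le pe^{-U}\le2$. By (3.8), the quadratic potential with symbol $pI$ has relative condition number at most $K$. The degrees of $p$ and $q$ are at most $\sum_j2^jd_j\le C2^S\Lambda\le Cr_*$. ∎

*Remark 3.8.* One could instead fix the forward symbol $1+\Gamma\xi$ and approximate its inverse as in [5], which gives radius $O(\sqrt\Gamma\,\ell)$. Choosing the two maps jointly does better. For bounded $K$, the optimal radius is of order $\sqrt\kappa\,\ell/\log(e+\ell)$. For $\ell\le\min\{\log K,\Gamma\}$, it is of order $\sqrt{\Gamma\ell}$. For fixed $\kappa$ and $K$, the least inconsistency is $\exp(-\Theta(r\log r))$ as $r\to\infty$.

*Remark 3.9.* For smooth networks, part (i) also bounds the values of $\Phi=G\circ F-I$. Suppose that the local rules are $C^1$, and that for $\|x\|_\infty\le1$,

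$$\|\Phi(x)\|_\infty\le\eta,\qquad\|\Phi(x)-\Phi(0)-D\Phi(0)x\|_\infty\le\sigma\|x\|_\infty^2,$$

where $\sigma\ge\eta$. Taking $\|x\|_\infty=\sqrt{\eta/\sigma}$ bounds $D\Phi(0)$ by $3\sqrt{\sigma\eta}$ as an operator on $\ell^\infty$. Testing on real and imaginary parts of plane waves gives (3.1) for $P=H(0)$, $Q=J(0)$ and $\varepsilon=5\sqrt{\sigma\eta}$. The proof of (i) uses only (3.1).

## 4. Convolutional Mirror Maps With Exact Inverses

We now show that Theorem 3.4 is exact on quadratic classes. We then give a stronger restriction for grayscale images and analytic activations, which does not depend on the function class.

### 4.1. Lifting Steps

The optimal pairs are built from lifting steps [4], each of which is inverted by a change of sign.

**Theorem 4.1 (Optimal Consistent Pairs).** *Let $E$ be quadratic. Over all consistent pairs of stride $s$ and all step-sizes,*

$$\inf K(M)=K_s,\qquad\inf q_N=\tau_N(K_s).$$

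*Both infima are approached by quadratic potentials with closed-form conjugates.*

*Proof.* The lower bounds are Theorem 3.4. For the upper bounds, let $A(\omega)$ be the $m\times m$ block symbol and put

$$X=\tfrac12\log A-\tfrac1{2m}(\log\det A)\,I.$$

This function is continuous, Hermitian and traceless. Its Fourier coefficients are real, because $A(-\omega)=\overline{A(\omega)}$. By Fejér's theorem, $X$ is a uniform limit of trigonometric polynomials $X'$ with real traceless coefficients.

The real traceless matrices are spanned by matrices of square zero, namely $e_ie_j^\top$ and $(e_i-e_j)(e_i+e_j)^\top$ for $i\ne j$. We can therefore write $X'=\sum_lp_lZ_l$, where $Z_l^2=0$ and each $p_l$ is a scalar trigonometric polynomial with real coefficients. By the Lie product formula,

$$U_k=\Big[\prod_l\big(I+\tfrac1kp_lZ_l\big)\Big]^k\longrightarrow e^{X'}\quad\text{uniformly in }\omega.$$

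Each factor has the inverse $I-\frac1kp_lZ_l$. Hence $P=U_k^*U_k$ and $Q=P^{-1}$ are real positive definite convolutions of finite radius, and they define a consistent pair.

By the choice of $X'$ and $k$, the symbol $P$ can be made uniformly close to $e^{2X}=A/(\det A)^{1/m}$. The eigenvalues of $QA$ are then uniformly close to $(\det A)^{1/m}$, so $K(M)$ is arbitrarily close to $K_s$. Finally, choose the step-sizes so that $\prod_k(1-t_kz)$ is the extremal Chebyshev polynomial for the smallest interval containing these eigenvalues. Since $QA$ is self-adjoint in the inner product given by $A$, this gives $q_N\le\tau_N(K(M))$. ∎

For quadratic denoising with $\kappa=10^4$, the optimal condition number is $10^4$ at stride one and about $7.07$ at stride two. The radius in this construction may grow as the optimum is approached.

### 4.2. Analytic Activations

The following result covers networks built from softplus and quadratic units. Its proof is Higman's leading-term argument for units of group rings [8], applied to Jacobians.

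**Proposition 4.2.** *Let $c=s=1$, and let $(F,G)$ be a consistent pair with real-analytic local rules. Then $F(x)_i$ depends only on $x_i$.*

*Proof.* Fix $n>4r$. Let $u,v\in B_r$ be the lexicographically largest offsets for which $H_{0,u}$ and $J_{0,v}$ do not vanish identically on $\mathcal X_n$. Both offsets are lexicographically nonnegative, because the diagonal entries are positive.

By equivariance, $H_{j,j+k}$ vanishes identically exactly when $H_{0,k}$ does. The $(0,u+v)$ entry of $JH=I$ is therefore the single product $J_{0,v}H_{v,u+v}$. A product of two nonzero analytic functions is nonzero, so $u+v=0$, and hence $u=0$. Since $H$ is symmetric, it is diagonal. ∎

*Remark 4.3.* Smoothness alone does not give this conclusion. Let $\psi$ be a $C^2$-small smooth bump supported in the box $(0,1)\times(2,3)$, and take

$$M(x)=\tfrac12\|x\|^2+\sum_i\psi(x_i,x_{i+e_1}).$$

The pixel pairs $(i,i+e_1)$ with values in the box are disjoint. The map $F$ applies a diffeomorphism of the box to each such pair and fixes all other pixels. Its inverse thus has radius one, although $F$ is not pixelwise.

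## 5. Total Variation Denoising

Up to scaling, the denoising class of [17] has the nonsmooth energy

$$E(x)=\tfrac12\|x\|^2+\lambda\,\mathrm{TV}(x),\qquad\mathrm{TV}(x)=\sum_{i\sim j}|x_i-x_j|,$$

where the sum is over grid edges. We take one channel and stride one. We allow any forward potential $M(x)=\sum_i\psi\big((x_{i+j})_{j\in B_\rho}\big)$, with $\rho$ arbitrary and $\psi$ not necessarily differentiable. The forward map is now multivalued, so we measure inconsistency by the root mean square error

$$\eta=\sup_n\ \sup_{y\in\mathcal X_n}\ \frac1n\|G(y)-\nabla M^*(y)\|.$$

This is the supremum of $\frac1n\|G(y)-x\|$ over $y\in\partial M(x)$. Here the least inconsistency decays only polynomially with the radius. The lower bound is a finite-propagation argument of the kind used for first-order methods [12].

**Theorem 5.1 (Inconsistency for TV).** *Let $K\ge1$ and $r\ge1$. Over all $M$ with $K(M)\le K$ and all convolutional maps $G$ of radius $r$,*

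$$\frac{\lambda}{8Kr}\le\inf\eta\le\frac{4\pi\lambda}{Kr}.$$

*The upper bound holds with $G$ the gradient of a convex convolutional potential.*

*Proof.* Put $\lambda'=\lambda/K$, and normalize so that $E-M$ and $KM-E$ are convex. On constant images, $M(u\mathbf 1)=n^2\psi_0(u)$, where $\psi_0$ does not depend on $n$. The normalization makes $\psi_0'$ a $1$-Lipschitz bijection of $\mathbb R$.

The function $M-\lambda'\mathrm{TV}$ is convex and translation-invariant. Averaging one of its subgradients at $u\mathbf 1$ over translations gives a constant subgradient, which must be $\psi_0'(u)\mathbf 1$. Hence

$$\partial M(u\mathbf 1)\supseteq\psi_0'(u)\mathbf 1+\lambda'\,\partial\mathrm{TV}(0).\tag{5.1}$$

Take $n=8r$. Let $\sigma$ equal $1$ on $4r$ consecutive columns and $-1$ on the others. The variation of a periodic row is at least twice its range, so $\langle\sigma,x\rangle\le2r\,\mathrm{TV}(x)$. Thus $\sigma/(2r)\in\partial\mathrm{TV}(0)$. With $h=\lambda'/(2r)$, inclusion (5.1) gives

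$$\nabla M^*(h\sigma)=u\mathbf 1,\qquad\nabla M^*(h\mathbf 1)=u'\mathbf 1,$$

where $\psi_0'(u)=0$ and $\psi_0'(u')=h$. In particular, $|u-u'|\ge h$. However, $G(h\sigma)$ and $G(h\mathbf 1)$ agree on $2r$ columns, which contain a quarter of the pixels. Therefore $2\eta\ge h/2$, which is the lower bound.

For the upper bound, take $M=\frac12\|x\|^2+\lambda'\mathrm{TV}$, so that $K(M)\le K$. Let $\rho=\lfloor r/2\rfloor$. Let $\chi$ be proportional to $\cos\frac{\pi i_1}{2\rho+2}\cos\frac{\pi i_2}{2\rho+2}$ on $B_\rho$ and zero elsewhere, with $\sum_i\chi_i^2=1$. This is the first Dirichlet eigenvector of the box, so

$$\sum_{i\sim j}(\chi_i-\chi_j)^2=8\sin^2\frac{\pi}{4\rho+4}\le\frac{2\pi^2}{r^2}.$$

Define the convex function

$$W_0(y)=\max_{x\in\mathbb R^{B_\rho}}\Big[\sum_i\chi_i^2\big(x_iy_i-\tfrac12x_i^2\big)-\lambda'\sum_{i\sim j}\chi_i\chi_j|x_i-x_j|\Big].$$

Its gradient has entries $\chi_i^2\hat x_i(y)$, where $\hat x(y)$ is the maximizer. As a proximal map, $\hat x$ is nonexpansive in the norm with weights $\chi_i^2$.

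Let $x^*=\nabla M^*(y)$. The optimality conditions read $y_i=x_i^*+\lambda'\sum_{j:j\sim i}z_{ij}$, where $z_{ij}=-z_{ji}$ is a subgradient of $|\cdot|$ at $x_i^*-x_j^*$. They show that $x^*|_{B_\rho}=\hat x(y')$, where

$$\chi_i(y_i'-y_i)=\lambda'\sum_{j:j\sim i}(\chi_j-\chi_i)z_{ij}.$$

Nonexpansiveness and the Cauchy–Schwarz inequality give

$$\sum_i\chi_i^2\big(\hat x_i(y)-x_i^*\big)^2\le8\lambda'^2\sum_{i\sim j}(\chi_i-\chi_j)^2\le\Big(\frac{4\pi\lambda'}r\Big)^2.\tag{5.2}$$

Let $W$ be the sum of the $n^2$ translates of $W_0$. Then $G=\nabla W$ has radius $2\rho\le r$. Each entry $G(y)_l$ is an average, with weights $\chi_i^2$, of the values that the local maximizers assign to pixel $l$. Jensen's inequality and (5.2), summed over the translates, give $\|G(y)-x^*\|\le4\pi\lambda'n/r$. ∎

## 6. Discussion and Conclusions

The conflict between speed and consistency in convolutional LMD is imposed by the architecture. For denoising at stride one, a pair that fixes all minimizers is conditioned no better than gradient descent. At a fixed receptive field, more width or depth does not remove the floor on the consistency loss. A larger receptive field lowers the inconsistency, at the rates in Theorems 3.7 and 5.1. On quadratic classes, strides allow a speed-up with no inconsistency at all.

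Our bounds on speed are worst-case bounds, and they allow gains on particular image distributions. They concern two local maps that are required to invert each other. They do not apply to networks with global layers, or to schemes such as dual averaging [13] that never reapply the forward map.

Two questions remain. For smoothed TV we have proved the lower bounds of Section 3, but the constructions in Theorems 3.7 and 4.1 need a quadratic energy. In addition, the floor in Corollary 3.6 is not explicit. We do not know whether nonsmooth networks can bring the expected loss below the scale $\exp(-\Theta(r\log r))$ that governs the Lipschitz inconsistency.

## References

[1] B. Amos, L. Xu, and J. Z. Kolter, *Input convex neural networks*, ICML, 2017.

[2] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff, *On the depth of monotone ReLU neural networks and ICNNs*, arXiv:2505.06169.

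[3] A. Beck and M. Teboulle, *Mirror descent and nonlinear projected subgradient methods for convex optimization*, Oper. Res. Lett., 31 (2003).

[4] I. Daubechies and W. Sweldens, *Factoring wavelet transforms into lifting steps*, J. Fourier Anal. Appl., 4 (1998).

[5] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984).

[6] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[7] C. Hertrich and G. Loho, *Neural networks and (virtual) extended formulations*, arXiv:2411.03006.

[8] G. Higman, *The units of group-rings*, Proc. London Math. Soc., 46 (1940).

[9] H. Lu, R. M. Freund, and Y. Nesterov, *Relatively smooth convex optimization by first-order methods, and applications*, SIAM J. Optim., 28 (2018).

[10] M. G. McGaffin and J. A. Fessler, *Sparse shift-varying FIR preconditioners for fast volume denoising*, Proc. Fully 3D Image Reconstruction, 2013.

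[11] M. Naor and L. Stockmeyer, *What can be computed locally?*, SIAM J. Comput., 24 (1995).

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] Y. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program., 120 (2009).

[14] F. P. Ramsey, *On a problem of formal logic*, Proc. London Math. Soc., 30 (1930).

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[16] G. Strang, *Fast transforms: Banded matrices with banded inverses*, Proc. Natl. Acad. Sci. USA, 107 (2010).

[17] H. Y. Tan, S. Mukherjee, J. Tang, and C.-B. Schönlieb, *Data-driven mirror descent with input-convex neural networks*, SIAM J. Math. Data Sci., 5 (2023); arXiv:2206.06733.

[18] H. Y. Tan, S. Mukherjee, J. Tang, and C.-B. Schönlieb, *Boosting data-driven mirror descent with randomization, equivariance, and acceleration*, Trans. Mach. Learn. Res., 2024; arXiv:2308.05045.

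[19] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*, Prentice Hall, 1993.
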